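# A LOCALIZED MINIMAX THEOREM AND A QUESTION OF KÖNIG

Claude

*Autonomous unpublished manuscript*

We strengthen the unifying minimax theorem of Oettli and Schläger for functions on $X\times Y$, where $Y$ is compact. In particular, the joint lower semicontinuity that accompanies König's connectedness conditions is needed only on the sets $X\times V$, with $V$ running through a fragmenting cover of $Y$. Among closed covers of a compact convex set in a Hausdorff locally convex space, only the fragmenting ones will do. König asked whether separate lower semicontinuity suffices. The answer is no, even for $X=Y=[0,1]^2$, but it is yes for semialgebraic functions.

Let $Y$ be compact and $f(x,y)$ lower semicontinuous in $y$. Oettli and Schläger [14] derive the minimax equality from any one of two conditions A1–2 on the variable $y$, together with any one of eight conditions B1–8 on the variable $x$. Their theorem joins the topological results of König [8], [9], Komiya [6] and Komornik [7] to the staircase results of Simons [16]. Condition B2, taken from [8], requires connected intersections of level sets and lower semicontinuity on the product. König asked whether lower semicontinuity in $x$ is enough there. Positive answers along arcs and segments go back to Tuy [18] and Komornik [7], and the general question is recorded as open in [14], Section 5. Later work treats two functions [5], noncompact spaces [10], interconnected functions [1], and real intervals [15]. We know of no answer to the question.

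Our starting point is that a failure of the minimax equality can be detected on two small closed subsets of $Y$. This allows us to impose semicontinuity and staircase conditions piece by piece. The resulting Theorem 1 contains all sixteen cases of the theorem in [14], and it covers functions satisfying none of B1–8. Theorems 2 and 4 show, for compact convex $Y$, that the hypothesis on the pieces is necessary. Theorem 3 answers König's question. A second question from [14], on error terms in a condition of Simons, is answered negatively in Section 7.

## 1. Preliminaries.

Throughout, $X$ and $Y$ are nonempty topological spaces, $Y$ is compact, and $f:X\times Y\to\overline{\mathbb R}$ is lower semicontinuous in $y$. Separation axioms are assumed only where stated, and the empty set counts as connected. Put
$$\alpha:=\sup_X\min_Y f .$$
The case $\alpha=+\infty$ is trivial and will be excluded. A *level* is a real number, and a *border set* [8] is a set of levels above $\alpha$ with infimum $\alpha$. We fix two border sets $\Lambda_A,\Lambda_B$, which need not be related.

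For $\lambda\ge\alpha$, the set $F_\lambda(x):=\{y\mid f(x,y)\le\lambda\}$ is closed and nonempty. For $X'\subseteq X$ and $Y'\subseteq Y$ we write
$$F_\lambda(X'):=\bigcap_{x\in X'}F_\lambda(x),\qquad f_{Y'}(x):=\inf_{y\in Y'}f(x,y),$$
with $F_\lambda(\emptyset)=Y$ and $f_\emptyset=+\infty$. The infimum is attained when $Y'$ is closed and nonempty. The minimax equality says that $F_\alpha(X)\neq\emptyset$. König's connectedness property for a set $Y'\subseteq Y$ will be used in the following form.

**(K)** *For every $\lambda\in\Lambda_B$, at least one of the sets $\{x\mid f(x,y)\ge\lambda\ \forall y\in Y'\}$ and $\{x\mid f(x,y)>\lambda\ \forall y\in Y'\}$ is connected.*

We call a cover $\mathcal V$ of $Y$ *fragmenting* if every nonempty closed $Z\subseteq Y$ has a nonempty relatively open subset that lies in some member of $\mathcal V$. This adapts the fragmentability of Jayne and Rogers [2], [12] and the exhaustive covers of Michael [11]. The cover $\{Y\}$ is fragmenting, and so is every open cover. If $Y$ is Hausdorff, Baire's theorem shows that every countable closed cover is fragmenting.

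Conversely, if $Y$ is metrizable, a fragmenting cover has a countable subcover. Indeed, let $O$ be the union of all open sets that are covered by countably many members. By the Lindelöf property, $O$ is such a set itself. If $O\ne Y$, there are an open $U$ and $V\in\mathcal V$ with $\emptyset\neq U\setminus O\subseteq V$. Then $U\subseteq O\cup V$, whence $U\subseteq O$, which is absurd.

Our tool for localization is the next lemma. Its proof is modelled on the familiar use of minimal upper semicontinuous compact-valued maps in the theory of fragmentable spaces.

**Lemma 1.** *Let $\mathcal V$ be a fragmenting cover and $\mathcal D$ a nonempty collection of nonempty closed subsets of $Y$. Then there are $D_0\in\mathcal D$ and a closed set $C\subseteq D_0$, contained in a member of $\mathcal V$, such that $C$ meets every $D\in\mathcal D$ with $D\subseteq D_0$.*

For the proof, consider the closed sets that meet all members of $\mathcal D$. One of them is $Y$, and by compactness the intersection of a chain of them is another. Zorn's lemma gives a minimal one, $Z$. Choose an open $U$ and $V\in\mathcal V$ with $\emptyset\ne U\cap Z\subseteq V$. By minimality, $Z\setminus U$ misses some $D_0\in\mathcal D$. Then $C:=D_0\cap Z$ lies in $V$, and $D\cap C=D\cap Z\ne\emptyset$ for every $D\in\mathcal D$ inside $D_0$. ∎

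## 2. The results.

The conditions A1–2 and C1–6 are stated in Sections 3 and 5–7, each next to the part of the proof that uses it. The central case is A1 with C1. It includes the following: finite intersections of the sets $F_\lambda(x)$, $\lambda\in\Lambda_A$, are connected, (K) holds for all $Y'\subseteq Y$, and the restrictions of $f$ to $X\times V$, $V\in\mathcal V$, are lower semicontinuous for some fragmenting cover $\mathcal V$.

**Theorem 1.** *Let $Y$ be compact and $f$ lower semicontinuous in $y$. If one of A1–2 and one of C1–6 hold, then*
$$\sup_X\min_Y f=\min_Y\sup_X f .$$

The conditions of [14] are related to ours as follows, after renaming the border sets if necessary. Their A1–2 imply our A1–2, and:

| Condition in [14] | B1, B2 | B3, B4 | B5, B6 | B7 | B8 |
|---|---|---|---|---|---|
| implies | C1 | C2 | C3 | C5 | C6 |

**Theorem 2.** *Let $Y$ be a compact convex subset of a Hausdorff locally convex space, and let $\mathcal V$ be a cover of $Y$ by closed sets. The following are equivalent.*

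(i) *$\mathcal V$ is fragmenting.*

(ii) *The minimax equality holds for every space $X$ and every $f$ that is lower semicontinuous and quasiconvex in $y$, satisfies* (K) *for some border set and all $Y'\subseteq Y$, and has lower semicontinuous restrictions to the sets $X\times V$, $V\in\mathcal V$.*

*If $Y$ is metrizable, they hold if and only if $\mathcal V$ has a countable subcover.*

König's theorem corresponds to $\mathcal V=\{Y\}$, and his question to the cover by singletons. The space $X$ in the proof of Theorem 2 is not Hausdorff, but the answer is negative on ordinary spaces too.

**Theorem 3.** *Let $X=Y=[0,1]^2$. There is $f:X\times Y\to\{0,1\}$, lower semicontinuous in each variable and quasiconvex in $y$, such that all sets $\{x\mid f(x,y)\ge\lambda\ \forall y\in Y'\}$, $\lambda\in\mathbb R$, $Y'\subseteq Y$, are connected, while*
$$\max_X\min_Y f=0<1=\min_Y\max_X f .$$

We begin the proof of Theorem 1 with the usual induction, as in [3], [14]. Suppose that $F_\alpha(X)=\emptyset$. By compactness some finitely many of the sets $F_\alpha(x)$ have empty intersection. Take a family of least size, and write its index set as $A\cup\{a_1,a_2\}$, where $A$ has two elements fewer. With $K:=F_\alpha(A)$, minimality shows that the closed sets
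$$D_\lambda(x):=K\cap F_\lambda(x),\qquad x\in X,\ \lambda\ge\alpha,$$
are nonempty. Compactness also gives $\mu_A<\nu_A$ in $\Lambda_A$ with
$$F_{\nu_A}(A\cup\{a_1,a_2\})=\emptyset. \tag{1}$$
Put $N_i:=F_{\mu_A}(a_i)$, $N:=N_1\cup N_2$ and $K_i:=K\cap N_i$. The closed sets $K_1,K_2$ are disjoint. Each of A1 and A2 will be shown to imply:
$$\begin{gathered}\text{for every level }\lambda>\alpha\text{ there is }\kappa\in(\alpha,\lambda)\text{ such that, for all }x,\\ F_\lambda(x)\subseteq N\ \Longrightarrow\ D_\kappa(x)\subseteq K_1\ \text{ or }\ D_\kappa(x)\subseteq K_2 .\end{gathered}\tag{2}$$
It will then remain to show that each of C1–6 contradicts (2). The main step is the following.

**Proposition.** *Assume* (2)*, and let $\mathcal V$ be a fragmenting cover. There exist points $b_1,b_2\in X$, a set $L\subseteq Y$, nonempty closed sets $L_1,L_2$, each contained in a member of $\mathcal V$, and levels $\kappa>\lambda>\mu>\nu$ from $\Lambda_B$, with these properties. The set $S:=\{x\mid f_L(x)\ge\lambda\}$ is the union of the disjoint sets*
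$$S_i:=\{x\in S\mid f_{L_i}(x)\le\alpha,\ f_{L_{3-i}}(x)>\mu\},\qquad i=1,2,$$
*and we have $b_i\in S_i$ and $f_L(b_i)\ge\kappa$.*

To see this, let $\mathcal D_i$ consist of all sets $D_\rho(x)$ such that $\rho>\alpha$ is a level, $F_\rho(x)\subseteq N$, and $D_\rho(x)\subseteq K_i$. It contains $D_{\mu_A}(a_i)$. Lemma 1 gives $b_i$ and $\beta_i>\alpha$ with $F_{\beta_i}(b_i)\subseteq N$ and $D_{\beta_i}(b_i)\subseteq K_i$. It also gives a closed set $L_i\subseteq D_{\beta_i}(b_i)$ that lies in a member of $\mathcal V$ and meets every member of $\mathcal D_i$ inside $D_{\beta_i}(b_i)$. Put
$$L:=Y\setminus\bigl(F_{\beta_1}(b_1)\cup F_{\beta_2}(b_2)\bigr).$$
Choose $\kappa>\lambda>\lambda'$ in $\Lambda_B$ with $\kappa\le\min(\beta_1,\beta_2)$, so that $f_L(b_i)\ge\kappa$. Let $\mu<\lambda'$ be the level that (2) assigns to $\lambda'$. Since $\mu$ may be decreased, we can take it in $\Lambda_B$. Choose $\nu<\mu$ in $\Lambda_B$.

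Now let $x\in S$. Then $F_{\lambda'}(x)\subseteq Y\setminus L\subseteq N$, so $D_\mu(x)\subseteq K_i$ for some $i$. For every $\rho\in(\alpha,\mu]$ it follows that
$$D_\rho(x)\subseteq\bigl(D_{\beta_1}(b_1)\cup D_{\beta_2}(b_2)\bigr)\cap K_i=D_{\beta_i}(b_i).$$
Moreover $D_\rho(x)\in\mathcal D_i$, so this set meets $L_i$. Letting $\rho$ decrease to $\alpha$ gives $f_{L_i}(x)\le\alpha$. On the other hand, $F_\mu(x)$ misses the closed set $L_{3-i}\subseteq K_{3-i}$, so $f_{L_{3-i}}(x)>\mu$. Thus $x\in S_i$. For $x=b_j$ the index is $i=j$, because $D_\mu(b_j)\subseteq K_j$. ∎

## 3. Connectedness.

**A1.** *For every $\lambda\in\Lambda_A$ and every nonempty finite $X'\subseteq X$, at least one of the sets $F_\lambda(X')$ and $\{y\mid f(x,y)<\lambda\ \forall x\in X'\}$ is connected.*

Given $\lambda>\alpha$, choose $\lambda'\in\Lambda_A$ below $\lambda$ and $\nu_A$, and choose $\kappa\in(\alpha,\lambda')$. Let $F_\lambda(x)\subseteq N$. By A1 there is a connected set $U$ with $D_\kappa(x)\subseteq U\subseteq F_{\lambda'}(A\cup\{x\})$. The closed sets $N_1,N_2$ cover $U$, and $U\cap N_1\cap N_2=\emptyset$ by (1). Hence $U$ lies in one of them, which proves (2).

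**C1.** *Property* (K) *holds for all $Y'\subseteq Y$, and there is a fragmenting cover $\mathcal V$ such that each $x_0\in X$ satisfies at least one of the following:*

(u) *$f(\cdot,y)$ is upper semicontinuous at $x_0$ for every $y$;*

(l) *for every $V\in\mathcal V$, the restriction of $f$ to $X\times V$ is lower semicontinuous at all points of $\{x_0\}\times V$.*

Condition B1 requires (u) everywhere, and B2 requires (l) everywhere with $\mathcal V=\{Y\}$. The pointwise choice between (u) and (l) is in the spirit of quartercontinuity [4], [14]. What is new is the cover.

Apply the Proposition to $\mathcal V$, and let $x_0\in S_1$. Under (u), pick $y\in L_1$ with $f(x_0,y)\le\alpha$. Then $f(\cdot,y)<\mu$ on a neighbourhood of $x_0$. Under (l), compactness of $L_2$ gives a neighbourhood $U$ of $x_0$ with $f>\mu$ on $U\times L_2$. In both cases the neighbourhood misses $S_2$. Hence $S_1$, and likewise $S_2$, is open in $S$. But (K), applied to $L$ and $\lambda$, provides a connected subset of $S$ that contains $b_1$ and $b_2$. This is the required contradiction.

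**Corollary.** *Suppose that $f$ satisfies A1 or A2, and that* (K) *holds for all $Y'\subseteq Y$. The minimax equality holds in each of the following cases.*

(a) *$Y$ is Hausdorff and is the union of countably many closed sets $Y_n$ such that the restriction of $f$ to each $X\times Y_n$ is lower semicontinuous.*

(b) *$X\subseteq\mathbb R^p$, $Y\subseteq\mathbb R^q$, and $f$ is real-valued, lower semicontinuous in each variable, and semialgebraic or, more generally, definable in an o-minimal expansion of the real field.*

Case (a) is an instance of C1. For (b) we use the definable version of Hardt's trivialization theorem ([19], Chapter 9). Let $\pi:W\to Y$ be continuous and definable, and let $E\subseteq W$ be definable. The theorem partitions $Y$ into finitely many definable sets $Y_k$, with homeomorphisms $\pi^{-1}(Y_k)\to Y_k\times\Phi_k$ over $Y_k$ that carry $E\cap\pi^{-1}(Y_k)$ onto products $Y_k\times\Psi_k$.

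Take $W=X\times Y\times\mathbb R$ with the projection to $Y$, and let $E$ be the epigraph of $f$. Lower semicontinuity in $x$ makes $\Psi_k$ closed in $\Phi_k$. So $E\cap\pi^{-1}(Y_k)$ is closed in $\pi^{-1}(Y_k)$, that is, the restriction of $f$ to $X\times Y_k$ is lower semicontinuous. Each $Y_k$ is a finite union of cells, which are locally closed and hence $\sigma$-compact. Thus (a) applies. ∎

We turn to Theorem 2. Quasiconvexity implies A1, so (i) implies (ii) by Theorem 1. The assertion on metrizable $Y$ follows from Section 1.

Suppose that (i) fails. Then there is a nonempty closed $Z\subseteq Y$ in which all sets $V\cap Z$, $V\in\mathcal V$, are nowhere dense. As $\mathcal V$ is a cover, $Z$ has more than one point. Let $X$ consist of the closed convex sets $G\subseteq Y$ whose interior relative to $Y$ meets $Z$. Put $f(G,y):=0$ for $y\in G$, and $f(G,y):=1$ otherwise. Then $f$ is lower semicontinuous and quasiconvex in $y$, and $\alpha=0$. Two points of $Z$ have disjoint closed convex neighbourhoods, so $\min_Y\sup_X f=1$.

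Call a closed $C\subseteq Y$ *thin* if $C\cap Z$ is nowhere dense in $Z$. Finite unions of thin sets are thin, so the sets
$$W(C):=\{G\in X\mid G\cap C=\emptyset\},\qquad C\text{ thin},$$
are the base of a topology on $X$. Let $V\in\mathcal V$ and $y\in V\setminus G$, and take a closed neighbourhood $U$ of $y$ that misses $G$. Then $W(U\cap V)\times(U\cap V)$ is a neighbourhood of $(G,y)$ in $X\times V$ on which $f=1$. So the restriction of $f$ to $X\times V$ is lower semicontinuous.

For $0<\lambda<1$, both sets in (K) equal $T:=\{G\mid G\cap Y'=\emptyset\}$. Let $G\in T$ and let $C$ be thin. The interior of $G$ contains a point of $Z\setminus C$. This point has a closed convex neighbourhood inside $G\setminus C$, which belongs to $T\cap W(C)$. Hence a nonempty $T$ meets every basic set, and therefore meets the intersection of any two nonempty open sets. So $T$ is connected, and (ii) fails. ∎

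## 4. Separate semicontinuity on the square.

The proof of Theorem 3 rests on a supply of disjoint arcs. A subset of a metric space $R$ is *$\varepsilon$-dense* if every point of $R$ is within distance $\varepsilon$ of it.

**Lemma 2.** *A closed rectangle $R\subseteq[0,1]^2$ with sides parallel to the axes contains pairwise disjoint arcs $P(c,j)$, $c\in[0,1]$, $j\ge1$, such that $P(c,j)$ meets the right side of $R$, misses the left side, and is $1/j$-dense in $R$.*

We may take $R=[0,1]^2$. Put $J:=[\frac12,1]$ and $h_0:=\mathrm{id}$. We construct homeomorphisms $h_j$ of $R$ that fix the boundary pointwise, and pairwise disjoint Cantor sets $\Gamma_j\subset(0,1)$, such that:

- $h_j=h_{j-1}$ on $J\times\Gamma$, where $\Gamma:=\Gamma_1\cup\dots\cup\Gamma_{j-1}$;
- $h_j(J\times\{t\})$ is $1/j$-dense for every $t\in\Gamma_j$.

The set $O:=(0,1)^2\setminus(J\times\Gamma)$ is open, connected, and dense in $R$. Choose a finite $E\subset O$ such that $h_{j-1}(E)$ is $1/(2j)$-dense, and choose $t_0\in(0,1)\setminus\Gamma$. In a connected open subset of the plane, any finite set can be carried to any other of the same size by a homeomorphism with compact support. So there is a homeomorphism $g$ of $R$, equal to the identity outside $O$, with $E\subseteq g(J\times\{t_0\})$. Put $h_j:=h_{j-1}\circ g$. By uniform continuity, any Cantor set $\Gamma_j$ close enough to $t_0$ completes the step.

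The arcs $h_j(J\times\{t\})$, $t\in\Gamma_j$, have the stated properties. Two of them are disjoint because they are images of disjoint segments under the later of the two homeomorphisms. Finally, index each $\Gamma_j$ by $[0,1]$ through any bijection. ∎

Now let $X=[0,1]^2$ and
$$H:=\{1\}\times[0,1],\qquad R_k:=[1-2^{-k},\,1-2^{-k-1}]\times[0,1],\quad k\ge0 .$$
Take arcs $P_k(c,j)\subseteq R_k$ from Lemma 2. They are pairwise disjoint, also for different $k$. A *node* is one of these arcs, or a singleton in $X\setminus H$ that lies on none of them. The nodes partition $X\setminus H$. Give $P_k(c,j)$ the *height* $k+1$, and give a singleton the height $k$ for some $R_k$ containing it. A node of height $k$ then meets $R_k$.

Fix an injection $P\mapsto c(P)$ from the nodes into $[0,1]$. The *children* of a node $P$ of height $k$ are the arcs $P_k(c(P),j)$, $j\ge1$. They have height $k+1$, and each node has at most one parent. So every node is a *root*, having no parent, or descends from a unique root. A *chain* is a family of nodes in which, of any two, one descends from the other. We need two facts.

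(I) *The union of $H$ and the nodes of a chain is closed.*

Indeed, a chain has at most one node of each height. Nodes are compact, and those of height $k$ lie within $2^{1-k}$ of $H$.

(II) *A union $W$ of nodes that contains the children of each of its nodes is connected.*

Let $W\neq\emptyset$, and let $k_0$ be the least height in $W$. For each $k\ge k_0$, $W$ contains a node of height $k$, hence all arcs $P_k(c,j)$, $j\ge1$, for some $c$. A nonempty relatively open and closed subset of $W\cap R_k$ meets these arcs for all large $j$, and so contains them. Two such subsets cannot be disjoint, so $W\cap R_k$ is connected. It meets $W\cap R_{k+1}$, because the arcs reach the right side of $R_k$. Thus the union of the sets $W\cap R_k$, $k\ge k_0$, is connected. Each node of $W$ is connected and meets this union, which proves (II).

Assign the interval $I(P):=[0,1]$ to each root $P$. Recursively, assign to the children of a node $P$ pairwise disjoint nondegenerate closed subintervals of $I(P)$. Define
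$$G(x):=\begin{cases}\{c(P_0)\}\times I(P)&\text{if }x\text{ lies in the node }P\text{ with root }P_0,\\ Y&\text{if }x\in H.\end{cases}$$
Let $f(x,y):=0$ for $y\in G(x)$, and $f(x,y):=1$ otherwise.

The sets $G(x)$ are nonempty, closed and convex, and two of them are disjoint. This gives the two values in Theorem 3 and the properties of $f$ in $y$. For fixed $y$, the nodes on which $y\in G(x)$ form a chain, so $f(\cdot,y)$ is lower semicontinuous by (I). For $Y'\neq\emptyset$, the set $\{x\mid G(x)\cap Y'=\emptyset\}$ misses $H$ and is connected by (II). The remaining sets named in the theorem are $X$ and $\emptyset$. This proves Theorem 3. ∎

Let $X_0$ be the union of one root and its descendants. Restricting to $X_0$ and dropping the first coordinate of $y$ gives a counterexample with $Y=[0,1]$. It is lower semicontinuous on each of the countably many closed sets $P\times Y$. So in part (a) of the Corollary one cannot admit arbitrary countable closed covers of $X\times Y$.

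## 5. Finite intersections.

**C2.** *$X$ is compact, $f$ is upper semicontinuous in $x$, and* (K) *holds for all finite $Y'\subseteq Y$, the empty set included. Moreover, $X$ is normal or $f$ is continuous in $x$.*

The normal case is B4, and the argument for it is König's [9]. The other case relaxes B3, which requires joint continuity.

Apply the Proposition with $\mathcal V=\{Y\}$. By upper semicontinuity, the sets $S_i=\{x\mid f_L(x)\ge\lambda,\ f_{L_{3-i}}(x)\ge\mu\}$ are closed, hence compact. We need disjoint open sets $O_i\supseteq S_i$. They exist if $X$ is normal. If $f$ is continuous in $x$, cover $S_i$ by the open sets $\{x\mid f(x,y)<\nu\}$, $y\in L_i$. This gives nonempty finite sets $M_i\subseteq L_i$ for which we may take
$$O_i:=\{x\mid f_{M_i}(x)<\nu,\ f_{M_{3-i}}(x)>\mu\}. \tag{3}$$

The compact set $X\setminus(O_1\cup O_2)$ misses $S$, so it is covered by the open sets $\{x\mid f(x,y)<\lambda\}$, $y\in L$. Hence some finite $M\subseteq L$ satisfies
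$$\{x\mid f_M(x)\ge\lambda\}\subseteq O_1\cup O_2. \tag{4}$$
Since $f_M(b_i)\ge\kappa>\lambda$ and $b_i\in O_i$, this contradicts (K) for $M$.

## 6. Intervals.

In an *interval space*, each pair $x_1,x_2$ is assigned a connected set $[x_1,x_2]$ containing both points. A set is *convex* if it contains the interval of each pair of its points. We call $f$ *quasiconcave in $x$* if $f(x,y)\ge\min(f(x_1,y),f(x_2,y))$ for all $x\in[x_1,x_2]$ and all $y$.

**C3.** *$X$ is an interval space, $f$ is quasiconcave in $x$, and each interval $J=[x_1,x_2]$ has at least one of these properties:*

(i) *all $f(\cdot,y)$ are upper semicontinuous on $J$;*

(ii) *all $f(\cdot,y)$ are lower semicontinuous on $J$, and for all $s,s'\in J$ the set $J\cap[s,s']$ meets both $[x_1,s]\cap[x_1,s']$ and $[s,x_2]\cap[s',x_2]$;*

(iii) *all $f(\cdot,y)$ are lower semicontinuous on $J$, and $J$ is compact, metrizable and convex.*

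Condition B5 requires (i) for all intervals. Condition B6 implies (ii) for all intervals, with the intersection points among $s,s'$. Our (ii) also admits medians, as in distributive lattices.

**C4.** *$X$ is an interval space, $f$ is quasiconcave in $x$, and for each level $\kappa>\alpha$ there is a fragmenting cover $\mathcal V$ with the following property. For every interval $J$ and every $V\in\mathcal V$, we have $f\le\kappa$ on the closure in $J\times V$ of $\{(x,y)\in J\times V\mid f(x,y)\le\alpha\}$.*

Here, unlike in C1, the cover may depend on the accuracy.

To treat both conditions, let $\kappa$ be given by (2) for $\lambda=\mu_A$. Put
$$T:=\{x\mid F_{\mu_A}(x)\subseteq N\},\qquad T_i:=\{x\in T\mid D_\kappa(x)\subseteq K_i\}.$$
Then $T$ is the disjoint union of $T_1$ and $T_2$, and $a_i\in T_i$. Quasiconcavity gives $F_\rho(x)\subseteq F_\rho(x_1)\cup F_\rho(x_2)$ for $x\in[x_1,x_2]$ and all $\rho\ge\alpha$. Hence $T$, $T_1$ and $T_2$ are convex, and
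$$x_1\in T_1,\ x_2\in T_2,\ x\in[x_1,x_2]\cap T_i\ \Longrightarrow\ D_\alpha(x)\subseteq D_\alpha(x_i). \tag{5}$$

Assume C3, and let $J:=[a_1,a_2]$. In case (i), the sets $J\cap T_i=\{x\in J\mid f_{K_{3-i}}(x)\ge\kappa\}$ are closed in $J$. This contradicts the connectedness of $J$.

In case (ii) we follow Tuy's argument, as analysed in [14]. For $s,s'\in J\cap T_2$, choose $t\in J\cap[s,s']\cap[a_1,s]\cap[a_1,s']$. Then $t\in T_2$, and $D_\alpha(t)\subseteq D_\alpha(s)\cap D_\alpha(s')$ by (5). By compactness, the sets $D_\alpha(s)$, $s\in J\cap T_2$, have a common point $y_2\in K_2$. So $J\cap T_2=\{x\in J\mid f(x,y_2)\le\alpha\}$ is closed in $J$. The same reasoning applies to $J\cap T_1$, and we have the same contradiction.

In case (iii), start from $c_0:=a_1$ and $d_0:=a_2$. Since $[c_n,d_n]\subseteq J$ is connected, it contains points $c_{n+1}\in T_1$ and $d_{n+1}\in T_2$ at distance less than $1/(n+1)$. By (5), the sets $D_\alpha(c_n)$ decrease, and so do the sets $D_\alpha(d_n)$. Let $y_1\in K_1$ and $y_2\in K_2$ lie in their respective intersections. The two sequences have a common cluster point $x\in J$, and lower semicontinuity gives $y_1,y_2\in D_\alpha(x)$. This is impossible for $x\in T$.

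Now assume C4, with the cover belonging to $\kappa$. Apply Lemma 1 to $\{D_\alpha(x)\mid x\in T_i\}$. It yields $x_i\in T_i$ and a closed set $Z_i\subseteq D_\alpha(x_i)$ inside a member of $\mathcal V$. Put $J:=[x_1,x_2]$. By (5), $Z_i$ meets $D_\alpha(x)$ for every $x\in J\cap T_i$. Let $x_0\in J$ be in the closure of $J\cap T_i$. As $Z_i$ is compact, there is $y\in Z_i$ such that $(x_0,y)$ is in the closure of $\{f\le\alpha\}\cap(J\times Z_i)$. Then $y\in D_\kappa(x_0)\cap K_i$, so $x_0\in T_i$. Thus both sets $J\cap T_i$ are closed in $J$, again a contradiction.

If $X$ is a real interval and the sets $\{x\mid f(x,y)\ge\lambda\}$ are connected at all levels, then $f$ is quasiconcave in $x$. Lower semicontinuity in $x$ then gives C3(ii). So the square $X$ in Theorem 3 cannot be replaced by a segment.

For Lipschitz functions, C4 leads to another exact result. A weak\* compact set is *norm-fragmented* if, for each $\varepsilon>0$, its subsets of norm diameter at most $\varepsilon$ form a fragmenting cover. Weakly compact sets have this property [12], and the unit ball of $E^*$ has it precisely when $E$ is an Asplund space [13].

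**Theorem 4.** *Let $Y$ be a weak\* compact convex subset of a dual Banach space $E^*$. Then $Y$ is norm-fragmented if and only if the minimax equality holds for every interval space $X$ and every real-valued $f$ that is lower semicontinuous and quasiconcave in $x$, and weak\* lower semicontinuous, quasiconvex and $1$-Lipschitz for the norm in $y$.*

Suppose that $Y$ is norm-fragmented. Condition A1 holds, and $\alpha$ is finite. Given $\kappa>\alpha$, let $V$ have diameter at most $\kappa-\alpha$. If $(x_\iota,y_\iota)\to(x,y)$ in $X\times V$ and $f(x_\iota,y_\iota)\le\alpha$, then $f(x_\iota,y)\le\kappa$, whence $f(x,y)\le\kappa$. So C4 holds.

For the converse we use the standard tree construction; compare [20]. If $Y$ is not norm-fragmented, there are $\delta>0$ and a nonempty closed $Z$ whose nonempty relatively open subsets $U$ all have diameter greater than $2\delta$. For such a $U$ there are $e\in E$ with $\|e\|\le1$ and $r\in\mathbb R$ such that both
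$$\{y\in U\mid y(e)<r\}\quad\text{and}\quad\{y\in U\mid y(e)>r+2\delta\}$$
are nonempty. Keep the first set and repeat the step in the second. This produces a sequence of nonempty relatively open subsets of $U$ whose weak\* closed convex hulls are at mutual distance at least $2\delta$.

Use the space $X_0$ of Section 4. Assign $Z$ to its root and, recursively, such a sequence to the children of each node. Let $I(P)$ now be the weak\* closed convex hull of the set assigned to $P$, and put
$$f(x,y):=\min\{\delta,\operatorname{dist}(y,I(P))\}\qquad(x\in P).$$
This function has the required properties in $y$, and its sup-min is $0$ while its min-sup is $\delta$. For $\lambda<\delta$, the set $\{x\mid f(x,y)\le\lambda\}$ is the union of a chain, so it is closed in $X_0$ by (I). Let $[x_1,x_2]$ be the union of the nodes containing $x_1$ and $x_2$ and of all their descendants. It is connected by (II). Since $f$ does not decrease from a node to its children, $f$ is quasiconcave in $x$. ∎

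## 7. Staircases.

The next definition is condition (11) of [14], with its three implications required on three separate sets. Let $g:P\times Q\to\overline{\mathbb R}$, let $Q_0,Q_1,Q_2\subseteq Q$, and let $\kappa>\lambda>\mu>\nu$ be levels. We say that $g$ *has staircases on* $(Q_0,Q_1,Q_2)$ for these levels if the following holds. For all values $\sigma,\tau<\nu$ of $g$ there are finite sequences in $\overline{\mathbb R}$,
$$\sigma_0,\dots,\sigma_m,\qquad\tau_0,\dots,\tau_n,\qquad\kappa=\lambda_0\ge\dots\ge\lambda_{m+n}=\lambda,$$
with $\sigma_0\le\sigma$, $\tau_0\le\tau$ and $\sigma_m=\tau_n=\nu$, such that for all $j<m+n$, $k<m$, $l<n$ and $p_1,p_2\in P$ some $p\in P$ satisfies
$$\begin{aligned}
g(p_1,q)\ge\lambda_j,\ g(p_2,q)\ge\lambda_j&\ \Longrightarrow\ g(p,q)\ge\lambda_{j+1}&&(q\in Q_0),\\
g(p_1,q)\ge\mu,\ g(p_2,q)\ge\sigma_k&\ \Longrightarrow\ g(p,q)\ge\sigma_{k+1}&&(q\in Q_1),\\
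g(p_1,q)\ge\tau_l,\ g(p_2,q)\ge\mu&\ \Longrightarrow\ g(p,q)\ge\tau_{l+1}&&(q\in Q_2).
\end{aligned}\tag{6}$$
The property passes to subsets of the $Q_r$. The following is Lemma 2 of [14] in our notation.

**Lemma 3.** *Let $g$ have staircases on $(Q_0,Q_1,Q_2)$, and put $h_r(p):=\inf_{q\in Q_r}g(p,q)$. Suppose that $h_0(p_i)\ge\kappa$ and $h_i(p_i)\ge\mu$ for $i=1,2$, and that the infima $\sigma:=h_1(p_2)$ and $\tau:=h_2(p_1)$ are attained. Then there is $p$ with $h_0(p)\ge\lambda$ such that $h_1(p),h_2(p)$ are both $\ge\nu$ or both $<\mu$.*

We may assume $\sigma,\tau<\nu$, since otherwise $p_2$ or $p_1$ serves. Starting with $k=l=0$, we maintain the inequalities
$$h_0(p_i)\ge\lambda_{k+l},\qquad h_i(p_i)\ge\mu,\qquad h_1(p_2)\ge\sigma_k,\qquad h_2(p_1)\ge\tau_l .$$
If $k=m$ or $l=n$, then $p_2$ or $p_1$ serves. Otherwise (6) gives $p$ with $h_0(p)\ge\lambda_{k+l+1}$, $h_1(p)\ge\sigma_{k+1}$ and $h_2(p)\ge\tau_{l+1}$. If $h_1(p)\ge\mu$, replace $p_1$ by $p$ and increase $l$. If instead $h_2(p)\ge\mu$, replace $p_2$ by $p$ and increase $k$. If neither holds, $p$ serves. The process ends after finitely many steps. ∎

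**C5.** *There is a fragmenting cover $\mathcal V$ such that $f$ has staircases on $(Y,V_1,V_2)$ for all $V_1,V_2\in\mathcal V$ and all levels $\kappa>\lambda>\mu>\nu$ from $\Lambda_B$.*

**C6.** *$X$ is compact, $f$ is continuous in $x$, and $f$ has staircases on $(Y',Y',Y')$ for all nonempty finite $Y'\subseteq Y$ and all levels $\kappa>\lambda>\mu>\nu$ from $\Lambda_B$.*

Condition B7 is C5 with $\mathcal V=\{Y\}$. In C5, both the staircases and the point $p$ may vary with $V_1,V_2$. Condition B8 is C6 with joint continuity.

For C5, take the data of the Proposition, and apply Lemma 3 to $(L,L_1,L_2)$ with $p_1=b_2$ and $p_2=b_1$. The resulting point lies in $S$ but in neither $S_1$ nor $S_2$, a contradiction. For C6, take $M,M_1,M_2$ from Section 5, whose construction did not use (K). Apply Lemma 3 to $(M,M_1,M_2)$ with the same $p_1,p_2$. The resulting point contradicts (3) and (4).

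**A2.** *For all levels $\kappa<\lambda<\mu<\nu$ from $\Lambda_A$ and all nonempty finite $X'\subseteq X$, the function $g(y,x):=-f(x,y)$ has staircases on $(X',X',X')$ for the levels $-\kappa,-\lambda,-\mu,-\nu$.*

To derive (2), let $\lambda>\alpha$, and choose $\kappa<\lambda'$ in $\Lambda_A$ with $\lambda'$ below $\lambda$ and $\mu_A$. Let $F_\lambda(x)\subseteq N$, so that $D_\kappa(x)\subseteq K_1\cup K_2$. Suppose that $D_\kappa(x)$ contains points $y_1\in K_1$ and $y_2\in K_2$. Apply Lemma 3 to $(A\cup\{x\},\{a_1\},\{a_2\})$, with $p_i=y_i$ and the levels $-\kappa,-\lambda',-\mu_A,-\nu_A$. We obtain $y\in F_{\lambda'}(A\cup\{x\})$ with $y\in F_{\nu_A}(\{a_1,a_2\})$ or $y\notin N$. The first alternative contradicts (1), and the second contradicts $F_\lambda(x)\subseteq N$. This completes the proof of Theorem 1. ∎

Section 6 of [14] also discusses a condition from [16], Theorem 13. It involves a nondecreasing function $\phi\ge\min$ of two real variables, for which some iterates $\phi(\mu,\cdot)^m(\sigma)$ and $\phi(\cdot,\mu)^n(\tau)$ are at least $\nu$. For all $x_1,x_2$, some $x$ must satisfy
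$$f(x,\cdot)\ge\phi\bigl(f(x_1,\cdot),f(x_2,\cdot)\bigr).$$
Oettli and Schläger ask whether an arbitrarily small error $-\varepsilon$ can be allowed on the right. They show that it can under further assumptions, including strict monotonicity of $\phi$.

In general it cannot. Let $Y:=[0,1]$ and $X:=\{0,1\}\times[-1,0)$. Put $f((i,t),y):=t$ if $y=i$, and $f((i,t),y):=1$ otherwise. Then $f$ is lower semicontinuous in $y$ and satisfies A1, while $\sup_X\min_Y f=0$ and $\min_Y\sup_X f=1$. On $[-1,1]^2$ define
$$\phi(s,t):=\begin{cases}\max(s,t)&\text{if }s,t\ge0,\\ \min(\max(s,t),0)&\text{otherwise.}\end{cases}$$
This function is symmetric, nondecreasing, and at least $\min(s,t)$. For $0<\nu<\mu<1$ and $\sigma<0$ we have $\phi(\mu,\phi(\mu,\sigma))=\mu>\nu$. Finally, if $x_1=(i,t)$, $x_2$ is arbitrary, and $0<\varepsilon\le1$, then $x:=(i,-\varepsilon)$ satisfies the inequality with error $-\varepsilon$.

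## 8. Remarks on the scope.

We first check that Theorem 1 is strictly more general than the theorem of [14], already for semialgebraic functions. Let
$$X:=\bigl((0,1]\times[0,1]\bigr)\cup\{p,q\},\qquad p:=(0,0),\quad q:=(0,\tfrac12).$$
For $x=(t,u)\in X$, let $G(x)\subseteq[0,3]$ consist of the following:

- the point $2$, if $t\le\frac12$;
- the point $3$, if $t\ge\frac12$;
- the point $t$, if $t>0$ and $u\le\frac12$;
- the interval $[0,1]$, if $x=p$.

Let $Y$ be the triangle with base $[0,3]\times\{0\}$ and apex $(0,1)$. Let $f(x,\cdot)$ be $0$ on the segments joining the apex to $G(x)\times\{0\}$, and $1$ elsewhere. Then $f$ is semialgebraic and lower semicontinuous in each variable. Condition A1 holds because the zero sets are star-shaped about the apex.

For $0<\lambda<1$, a nonempty set in (K) consists of a strip $I\times(\frac12,1]$, where $I$ is an interval, some vertical segments attached to it, and possibly $p$ or $q$. These two points occur only as limit points of the rest. So the set is connected, and C1 holds by the proof of the Corollary.

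None of B1–8 holds. Let $y_0:=(0,0)$.

- The function $f(\cdot,y_0)$ vanishes only at $p$, so it is not upper semicontinuous on any connected set containing $p$ and $q$. This excludes B1, B3, B4, B5 and B8.
- We have $f((t,\frac12),(t,0))=0$ for $0<t\le1$, but $f(q,y_0)=1$. This excludes B2.
- Any interval $[p,q]$ contains points $s,s'$ near $p$ with distinct positive first coordinates. Under B6 we would have, say, $s\in[s',q]$, and so $G(s)\subseteq G(s')\cup G(q)$, which is false.
- Under B7, take levels below $1$ and $\sigma=\tau=0$, and choose $k,l$ with $\sigma_k\le0<\sigma_{k+1}$ and $\tau_l\le0<\tau_{l+1}$. Then (6) gives, for all $x_1,x_2$, some $x$ with $G(x)\subseteq G(x_1)\cap G(x_2)$. This is impossible for $x_1=q$ and $x_2=(1,1)$.

Two limits should be noted. Theorem 1 makes no claim about the variants with coinciding levels in [14], Section 7, such as the flexible theorem of Simons [17], or about the later extensions [1], [5], [10], [15]. Also, Theorems 2 and 4 characterize the covers and the sets that work for all functions of the given classes. An individual function may satisfy the minimax equality for other reasons.
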